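# Robust solvability of the underdetermined HLCP with the $R_0$-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized horizontal linear complementarity problem with $m$ equations and $n>m$ complementary pairs of variables. A matrix pair with the $R_0$-property is called robust if the problem remains solvable when its right-hand side is any bounded continuous function of the unknowns. We give a robust $5\times6$ integer pair and prove that no robust pair with $n>m$ has $m\le4$. For fixed $k=n-m\ge1$, robust pairs exist for infinitely many $m$ if and only if the $k$th stable homotopy group of spheres is nonzero. For $1\le k\le90$ with $k\ne61$, a robust pair exists if and only if $k\notin\{4,5,12\}$. We also show that nonempty bounded solution sets for all constant right-hand sides force $n\le m^2$.

*MSC:* 90C33; 55Q40; 55Q45

*Keywords:* Generalized horizontal linear complementarity problem; $R_0$-property; Underdetermined system; Hopf map; Homotopy groups of spheres

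## 1. Introduction

Given $A,B\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$, the generalized horizontal linear complementarity problem (HLCP) asks for $x,y\in\mathbb R^n$ satisfying
$$Ax-By=q,\qquad x\ge0,\quad y\ge0,\quad x^{\mathrm T}y=0. \tag{1}$$
We call $k=n-m$ the *excess* of the pair $\{A,B\}$, and we call the pair *underdetermined* if $k\ge1$. The pair has the *$R_0$-property* if zero is the only solution for $q=0$. This holds exactly when the solution set is bounded, possibly empty, for every $q$.

For $m=n$, the standard existence tool is the degree: an $R_0$ pair of nonzero degree has a nonempty bounded solution set for every $q$. See Howe and Stone [8], Gowda [7] and [3] for the LCP, Chi, Gowda and Tao [2] for horizontal problems, and Radons and Tonelli-Cueto [14] for absolute value equations. For $m\ge n$, Xiu and Zhang [16] derived existence and boundedness from a smoothing Gauss–Newton method. They assumed consistent linear equations, the $R_0$-property, and the column and row $P_0$-properties. For $m<n$, Chen, Li and Li [1] gave criteria for solvability of absolute value equations with every right-hand side. Their criteria leave $n-m$ parameters free, so the solution sets are unbounded.

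We ask whether an underdetermined problem can have the kind of existence and boundedness that a nonzero degree provides. The degree also guarantees a solution of
$$Ax-By=g(x,y),\qquad x\ge0,\quad y\ge0,\quad x^{\mathrm T}y=0 \tag{2}$$
for every bounded continuous $g$, and we call an $R_0$ pair with this property *robust*. We have not found the underdetermined question in the literature.

The answer has three parts. In Section 2 we characterize robustness by a map between spheres, and show that the hypotheses of [16] cannot hold for $m<n$. In Section 3 we nevertheless construct a robust $5\times6$ pair. In Section 4 we prove that no underdetermined robust pair is smaller, that every excess with a nonzero stable homotopy group occurs, and that the excesses $4$, $5$ and $12$ never occur. That section also treats direct sums and proves the bound $n\le m^2$. Section 5 lists what remains open.

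The use of homotopy groups in place of the degree for nonlinear equations is classical; see Nirenberg [12] and, for algorithmic aspects, Franek and Krčál [6]. Our contribution concerns which classes complementarity problems realize, and in which dimensions. The homotopy groups themselves are taken from Toda [15] and Isaksen, Wang and Xu [9].

For a vector $z$, the symbols $z^+$, $z^-=(-z)^+$ and $|z|$ are understood componentwise. We write $\|\cdot\|$ for the Euclidean norm, $S^{n-1}$ for the unit sphere of $\mathbb R^n$, and $I_d$ for the identity map of $\mathbb R^d$. The suspension is $E:\pi_{r+k}(S^r)\to\pi_{r+k+1}(S^{r+1})$. By Freudenthal's theorem it is an isomorphism for $r\ge k+2$, and the common group is denoted by $\pi_k^s$.

## 2. Robust pairs and their characterization

**Definition 1.** A pair $\{A,B\}$ is *robust* if it has the $R_0$-property and (2) is solvable for every bounded continuous $g:\mathbb R^{2n}\to\mathbb R^m$.

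The nonnegative complementary vectors are exactly $(x,y)=(z^+,z^-)$ with $z\in\mathbb R^n$. Thus (1) reads $F(z)=q$, where
$$F(z)=Az^+-Bz^-=\tfrac12(A+B)z+\tfrac12(A-B)|z|. \tag{3}$$
Conversely, every map $Cz+D|z|$ arises from a pair in this way.

Call a map $F:\mathbb R^n\to\mathbb R^m$ *admissible* if it is continuous, positively homogeneous, and zero only at the origin. Then $\|F(z)\|\ge c\|z\|$ for some $c>0$. Call $F$ *essential* if
$$F/\|F\|:S^{n-1}\to S^{m-1}$$
is not homotopic to a constant. The product $F\times I_d$ represents the $d$-fold suspension of this map. For $n-m=k\ge1$ we write $[F]\in\pi_k^s$ for its stable class. If $[F]\ne0$, then $F$ is essential.

We write $F\sim F'$ if $F'$ is homotopic, through admissible maps, to $\psi\circ F\circ\chi$ for some positively homogeneous homeomorphisms $\psi,\chi$. This equivalence relation respects products and preserves essentiality. It preserves the stable class up to sign.

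The map (3) is admissible exactly when $\{A,B\}$ has the $R_0$-property. By the estimate $\|F(z)\|\ge c\|z\|$, all nearby pairs then have the $R_0$-property and give homotopic maps.

The next lemma is the classical existence principle (cf. [12]).

**Lemma 2.** *An admissible map $F$ is essential if and only if $F(z)=g(z)$ is solvable for every bounded continuous $g$. In particular, an $R_0$ pair is robust if and only if its map (3) is essential.*

**Proof.** Suppose that $F-g$ has no zero. On a sphere of radius greater than $c^{-1}\sup\|g\|$, the homotopy $F-\theta g$, $0\le\theta\le1$, has no zero. Since $F-g$ extends over the ball without zeros, $F$ is inessential.

Conversely, let $F$ be inessential. Then some continuous, nowhere zero map $\tilde F$ agrees with $F$ outside the open unit ball. The function $g=F-\tilde F$ is bounded, and $F=g$ has no solution. For (2), use $g(x-y)$. □

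By this lemma, a product of admissible maps is inessential whenever one factor is. We shall also need to eliminate variables.

**Lemma 3.** *Let $F=(F_1,F_2):\mathbb R^p\times\mathbb R^d\to\mathbb R^{p'}\times\mathbb R^d$ be continuous and positively homogeneous. Suppose that $(u,t)\mapsto(u,F_2(u,t))$ is a homeomorphism with inverse $(u,\tau)\mapsto(u,\phi(u,\tau))$, and put $G(u)=F_1(u,\phi(u,0))$. Then $F$ is admissible if and only if $G$ is, and in that case $F\sim G\times I_d$.*

**Proof.** Consider the maps
$$(u,\tau)\mapsto\bigl(F_1(u,\phi(u,\theta\tau)),\ \tau\bigr),\qquad 0\le\theta\le1.$$
Each vanishes exactly when $\tau=0$ and $G(u)=0$. The map for $\theta=1$ is $F$ in the variables $(u,\tau)$, and the map for $\theta=0$ is $G\times I_d$. □

We now compare robustness with the setting of [16]. The smoothed Fischer–Burmeister equations used there are equivalent to $x_i,y_i>0$ and $x_iy_i=\mu^2$, where $\mu>0$. Their solutions are
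$$x=z^++e(z),\qquad y=z^-+e(z),\qquad e_i(z)=\tfrac12\Bigl(\sqrt{z_i^2+4\mu^2}-|z_i|\Bigr)\in(0,\mu].$$
The smoothed problem is therefore $F_\mu(z)=q$, where
$$F_\mu(z)=F(z)+(A-B)e(z) \tag{4}$$
is smooth and differs from $F$ by a bounded function.

A pair has the *row $P_0$-property* [16] if, whenever $(A^{\mathrm T}u,B^{\mathrm T}u)\ne0$, there is an index $i$ for which $(A^{\mathrm T}u)_i$ and $(B^{\mathrm T}u)_i$ are not both zero and have nonnegative product.

**Proposition 4.** *If $\{A,B\}$ has the $R_0$- and row $P_0$-properties, then $\operatorname{rank}[A,-B]=n$.*

**Proof.** Deleting redundant rows affects neither property, so we may assume that the rank is $m$. The Jacobian of $F_\mu$ is $AD+B(I-D)$, where $D$ is diagonal with entries $d_i\in(0,1)$. If $u$ lies in its left kernel, then
$$d_i(A^{\mathrm T}u)_i+(1-d_i)(B^{\mathrm T}u)_i=0\qquad\text{for all }i.$$
The row $P_0$-property gives $A^{\mathrm T}u=B^{\mathrm T}u=0$, and hence $u=0$.

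Thus $F_\mu$ is a submersion. It is proper because $F$ is admissible and $F_\mu-F$ is bounded. By Ehresmann's theorem it is a fibre bundle over $\mathbb R^m$, so $\mathbb R^n$ is diffeomorphic to $M\times\mathbb R^m$ for a closed manifold $M$ of dimension $n-m$. Then $M$ is contractible. A closed manifold has nonzero top homology modulo $2$, so $n=m$. □

**Remark.** (1) By Proposition 4, the existence result [16, Theorem 11(b)] concerns systems that become square when redundant equations are removed. No underdetermined pair satisfies its hypotheses.

(2) For a robust pair, (4) shows that the smoothed problem has a nonempty compact solution set for all $q$ and all $\mu>0$.

(3) For $m=n$, Lemma 2 and Hopf's degree theorem show that an $R_0$ pair is robust exactly when its degree is nonzero.

(4) If an $R_0$ pair is not robust, then (2) is unsolvable for perturbations of arbitrarily small supremum norm. Indeed, $g(z)$ may be replaced by $\varepsilon g(z/\varepsilon)$.

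## 3. A robust pair with five equations

Define
$$A=\begin{bmatrix}-2&-1&1&1&1&0\\-1&1&1&-2&0&1\\1&1&-1&-1&0&0\\4&0&-2&1&-2&0\\1&-2&0&4&0&-2\end{bmatrix},\qquad B=\operatorname{diag}(1,1,-1,-1,-1)\,A. \tag{5}$$
Write $z=(u,v,w)$ with $u,v,w\in\mathbb R^2$. The first two components of $F$ are $w_1-p_1$ and $w_2-p_2$, where
$$p_1=2u_1+u_2-v_1-v_2,\qquad p_2=u_1-u_2-v_1+2v_2.$$
Eliminating $w$ as in Lemma 3 leaves the map
$$G(u,v)=\bigl(\|u\|_1-\|v\|_1,\ f_1(u,v),\ f_2(u,v)\bigr),$$
where
$$f_1=4|u_1|-2|v_1|+|v_2|-2|p_1|,\qquad f_2=|u_1|-2|u_2|+4|v_2|-2|p_2|.$$

We study $f=(f_1,f_2)$ on the torus $T=\{(u,v):\|u\|_1=\|v\|_1=1\}$. The linear map
$$\Theta(u_1,u_2,v_1,v_2)=(v_2,-v_1,u_2,-u_1)$$
preserves $T$ and satisfies $\Theta^2=-I_4$, $p_1\circ\Theta=p_2$ and $p_2\circ\Theta=-p_1$. Consequently
$$f_1\circ\Theta=f_2,\qquad f_2\circ\Theta=f_1. \tag{6}$$

**Lemma 5.** *The map $f$ has no zero on $T$.*

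**Proof.** Put $s=|u_1|$ and $t=|v_1|$, so that $s,t\in[0,1]$. On $T$,
$$f_1=1+4s-3t-2|p_1|,\qquad f_2=2+3s-4t-2|p_2|.$$
Consider four closed orthants, described by the signs of $(u_1,u_2,v_1,v_2)$.

| Case | Signs | Image under $\Theta$ | $p_1$ | $p_2$ | $f_1$ |
|---|---|---|---|---|---|
| (i) | $(+,+,+,+)$ | $(+,-,+,-)$ | $s$ | $1+2s-3t$ | $1+2s-3t$ |
| (ii) | $(+,+,-,+)$ | $(+,+,+,-)$ | $s+2t$ | $1+2s-t$ | $1+2s-7t$ |
| (iii) | $(+,-,-,-)$ | $(-,+,-,-)$ | $3s$ | $3t-1$ | $1-2s-3t$ |
| (iv) | $(+,+,-,-)$ | $(-,+,+,-)$ | $2+s$ | $2s+3t-3$ | $2s-3t-3$ |

The eight displayed sign patterns and their negatives exhaust all sixteen. By (6), it suffices to treat these four cases.

In case (i), $f_1=0$ gives $p_2=0$ and $f_2=(2+s)/3>0$.

In case (ii), $p_2\ge0$, so $f_2=-s-2t$. This vanishes only at $s=t=0$, where $f_1=1$.

In case (iii), $f_1=0$ gives $|p_2|=2s$ and $f_2=(2+5s)/3>0$.

In case (iv), $f_1\le-1$. □

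From now on we identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 6.** *As maps $T\to\mathbb C\setminus\{0\}$, $f$ and $u\bar v$ are homotopic.*

**Proof.** Such maps are classified by their winding numbers along the two factors of $T$. For $u\bar v$ these numbers are $1$ and $-1$.

Fix $v=(0,1)$, and let $u$ run counterclockwise through
$$(1,0),\quad(0,1),\quad(-1,0),\quad(0,-1),\quad(\tfrac23,-\tfrac13),\quad(1,0).$$
Between consecutive points none of $u_1,u_2,p_1,p_2$ changes sign. Hence $f$ traces the polygon with vertices
$$(3,-1),\quad(1,0),\quad(-1,3),\quad(-3,-4),\quad(\tfrac{11}3,-2),\quad(3,-1).$$
This polygon meets the negative real axis once, crossing it downwards on its third edge. Its winding number is therefore $1$.

The map $\Theta$ takes this loop to a loop on which $u=(1,0)$ and $v$ runs once counterclockwise. By (6), the coordinates of $f$ are interchanged, so the second winding number is $-1$. □

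Let $\eta$ be the generator of $\pi_1^s\cong\mathbb Z_2$. It is represented by the Hopf map $(\|u\|^2-\|v\|^2,\,2u\bar v)$.

**Theorem 7.** *The pair (5) is robust, and its stable class is $\eta$. In particular, for this pair and all sufficiently close pairs, (1) has a nonempty bounded solution set for every $q\in\mathbb R^5$.*

**Proof.** On the sphere $\Sigma=\{\|u\|_1+\|v\|_1=2\}$, the first component of $G$ vanishes exactly on $T$. Thus $G$ is admissible by Lemma 5. By Lemma 3, the pair has the $R_0$-property and $F\sim G\times I_2$.

By Tietze's theorem, the homotopy of Lemma 6 extends to a homotopy $\Sigma\times[0,1]\to\mathbb C$ from $f$ to $u\bar v$. Any zeros of this extension lie outside $T$. Keeping the first component fixed, we obtain a homotopy without zeros from $G|_\Sigma$ to
$$(\|u\|_1-\|v\|_1,\ u\bar v).$$
Join this map linearly to the Hopf map. The complex component vanishes only if $u=0$ or $v=0$. At those points the two first components have the same nonzero sign, so this homotopy has no zero either.

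Hence $[F]=\eta\ne0$, and Lemma 2 applies. □

**Remark.** Splitting the six variables into two triples gives $F=F'+F''$. The $R_0$-property says that $F'$ and $-F''$ define maps $S^2\to S^4$ with disjoint images. Their generalized linking number, in the sense of [10], is $[F]$. Fenn and Rolfsen [5] first showed that this invariant can be nonzero for two $2$-spheres in $S^4$. The pair (5) realizes it with two octahedra whose faces are mapped to geodesic triangles.

## 4. Sizes of robust pairs

We first show that a complementarity map is always a suspension, in about half of its equations. The argument parallels the classical desuspension of the linking number when one component of a link is embedded and unknotted (cf. [10]).

**Theorem 8.** *Let $\{A,B\}$ be an $m\times n$ pair with the $R_0$-property, where $n\ge m$, and let $d=\lfloor m/2\rfloor$. Then $F\sim G\times I_d$ for some admissible $G:\mathbb R^{n-d}\to\mathbb R^{m-d}$.*

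**Proof.** Let $a_i,b_i$ be the columns of $A,B$. Since $2d\le m$, an arbitrarily small perturbation makes $a_1,b_1,\dots,a_d,b_d$ linearly independent. This preserves the $R_0$-property and the homotopy class.

Choose a nonsingular matrix $W$ that takes $(a_i+b_i)/2$ to the $i$th unit vector and $(a_i-b_i)/2$ to the $(d+i)$th unit vector, for $1\le i\le d$. By (3), the first $d$ components of $WF$ have the form
$$z_i+h_i(z_{d+1},\dots,z_n),\qquad 1\le i\le d,$$
with $h_i$ continuous and positively homogeneous. Now eliminate $z_1,\dots,z_d$ by Lemma 3. □

In the opposite direction, every class is realized after enough suspensions. The proof uses the familiar rewriting of piecewise linear systems as complementarity problems; compare Eaves and Lemke [4].

**Lemma 9.** *For every admissible $G:\mathbb R^p\to\mathbb R^{p-k}$, there is an integer $R_0$ pair of excess $k$ whose map satisfies $F\sim G\times I_d$ for some $d\ge0$.*

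**Proof.** Let $V$ be the smallest vector space of functions on $\mathbb R^p$ that contains the coordinates and is closed under taking absolute values. Its elements are continuous and positively homogeneous. On the $\ell_1$ unit sphere, $V$ is a vector lattice that contains the constants and separates points. It is therefore dense in the continuous functions on that sphere, by the Stone–Weierstrass theorem.

Choose $\tilde G$ with components in $V$ such that $\|\tilde G-G\|<\|G\|$ on that sphere. The segment from $G$ to $\tilde G$ consists of admissible maps.

Take a finite formula for $\tilde G(z_1,\dots,z_p)$. Name the arguments of its absolute values $z_{p+1},\dots,z_n$, listing inner ones first. The formula becomes
$$z_j=\ell_j(z_1,\dots,z_p,|z_{p+1}|,\dots,|z_{j-1}|),\qquad p<j\le n,$$
$$\tilde G=\ell(z_1,\dots,z_p,|z_{p+1}|,\dots,|z_n|),$$
where $\ell_j$ and $\ell$ are linear. The map
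$$F=(\ell,\ z_{p+1}-\ell_{p+1},\ \dots,\ z_n-\ell_n)$$
has the form $Cz+D|z|$ and has $n-k$ components. Its last $n-p$ components are triangular in the new variables, so Lemma 3 gives $F\sim\tilde G\times I_{n-p}$. Finally, perturb the pair to a rational one and clear denominators. □

To exclude an excess in every dimension, the vanishing of $\pi_k^s$ is not enough. Unstable classes must also be excluded. The next lemma does so for those permitted by Theorem 8.

**Lemma 10.** *For $k\in\{4,5,12\}$ and $r\ge2$, the map $E^r:\pi_{r+k}(S^r)\to\pi_{2r+k}(S^{2r})$ is zero.*

**Proof.** We use the following results of Toda [15, Chapters V–VII and XIV], in his notation.

(i) $\pi_{j+4}(S^j)=0$ for $j\ge6$, and $\pi_{j+5}(S^j)=0$ for $j\ge7$. Also $\pi_{j+12}(S^j)=0$ for $j=7$ and for $j\ge14$.

(ii) The groups $\pi_{k+3}(S^3)$ and the Hopf homomorphism $H:\pi_{k+3}(S^3)\to\pi_{k+3}(S^5)$ are as follows.

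| $k$ | Group | Basis | Images under $H$ |
|---|---|---|---|
| $4$ | $\mathbb Z_2$ | $\nu'\eta_6$ | $\eta_5^2\ne0$ |
| $5$ | $\mathbb Z_2$ | $\nu'\eta_6^2$ | $\eta_5^3\ne0$ |
| $12$ | $\mathbb Z_2\oplus\mathbb Z_2$ | $\nu'\mu_6,\ \nu'\eta_6\varepsilon_7$ | $\eta_5\mu_6,\ 4\nu_5\sigma_8$ |

The $2$-primary part of $\pi_{15}(S^5)$ is $\mathbb Z_8\oplus\mathbb Z_2$, with generators $\nu_5\sigma_8$ and $\eta_5\mu_6$.

(iii) $H\circ E=0$ and $E^2\nu'=2\nu_5$. The elements $\eta_6$, $\eta_6^2$, $\mu_6$ and $\eta_6\varepsilon_7$ have order two.

By (ii), $H$ is injective in all three cases. Hence $E$ vanishes on $\pi_{k+2}(S^2)$, which settles $r=2$.

Each basis element in (ii) has the form $\nu'\circ\beta$ with $2\beta=0$. Composition is additive in both factors when the right factor is a suspension. Therefore
$$E^2(\nu'\circ\beta)=(2\nu_5)\circ E^2\beta=\nu_5\circ E^2(2\beta)=0,$$
which settles $r=3$.

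For $r\ge4$, the target of $E^r$ is zero by (i), unless $k=12$ and $4\le r\le6$. In those cases $E^r$ factors through $\pi_{19}(S^7)=0$. □

We can now state the main result.

**Theorem 11.** *Let $k\ge1$.*

(a) *If $\pi_k^s\ne0$, robust integer pairs of excess $k$ exist for all sufficiently large $m$. If $\pi_k^s=0$, there is no robust pair of excess $k$ with $m\ge k+3$.*

(b) *There is no robust pair of excess $k$ with $m\le4$. Robust pairs of size $m\times(m+1)$ exist exactly for $m\ge5$.*

(c) *There is no robust pair of excess $4$, $5$ or $12$.*

*In particular, for $k\le90$ with $k\ne61$, a robust pair of excess $k$ exists if and only if $k\notin\{4,5,12\}$.*

**Proof.** (a) Represent a nonzero element of $\pi_k^s$ by a map of spheres, extend it homogeneously, and apply Lemma 9. The resulting pair has $[F]\ne0$, so it is robust. Adjoining a new equation $x_{n+1}-y_{n+1}=q_{m+1}$ replaces $F$ by $F\times I_1$ and preserves $[F]$. This gives all larger $m$. The second assertion follows because $\pi_{n-1}(S^{m-1})\cong\pi_k^s$ for $m\ge k+3$.

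For (b) and (c), take any $R_0$ pair of excess $k$ and put $d=\lfloor m/2\rfloor$ and $r=m-d-1$. Theorem 8 gives $F\sim G\times I_d$, where $G$ defines a map $S^{r+k}\to S^r$.

(b) If $m\le4$, then $r\in\{0,1\}$. Every map $S^{r+k}\to S^r$ is then homotopic to a constant, so the pair is not robust. For $m\ge5$, adjoin $m-5$ equations to (5) as in (a).

(c) By (b), we may assume $m\ge5$. Then $d\ge r\ge2$, and Lemma 10 shows that $G\times I_d$ is inessential.

For the last assertion, [9, Table 1] shows that the only zero groups $\pi_k^s$ with $1\le k\le90$ are those with $k=4,5,12,61$. □

For square pairs, robustness passes to block diagonal sums, because degrees multiply. For underdetermined pairs it is always lost eventually.

**Theorem 12.** (a) *The block diagonal sum of $j\ge1$ copies of (5) has a nonempty bounded solution set for every $q$. It is robust if and only if $j\le3$.*

(b) *For every underdetermined $R_0$ pair, the block diagonal sum of sufficiently many copies is not robust.*

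**Proof.** Write $F^{\times j}$ for the product of $j$ copies of $F$. The factorization $F\times F'=(F\times I)\circ(I\times F')$ gives $[F^{\times j}]=\pm[F]^j$ in the stable homotopy ring.

(a) For constant $q$ the blocks are independent, so the first assertion follows from Theorem 7. Since $\eta$, $\eta^2$ and $\eta^3$ are nonzero [15], the sum is robust for $j\le3$. For $j=4$ it has excess $4$, so its map is inessential by Theorem 11(c). For $j>4$ its map has this inessential factor.

(b) By Theorem 11(b), we may assume $m\ge5$. Then $F\sim G\times I_d$ with $d\ge2$. Nishida's theorem [13] states that every element of $\pi_k^s$ with $k\ge1$ is nilpotent, so $[F]^a=0$ for some $a$. Hence $F^{\times a}\times I_{bd}$ is inessential for all large $b$. The assertion follows from
$$F^{\times(a+b)}\sim(F^{\times a}\times I_{bd})\times G^{\times b}.\qquad\square$$

By part (a), every excess occurs if only constant right-hand sides are considered. Even then, the number of equations limits the number of variables.

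**Theorem 13.** *If (1) has a nonempty bounded solution set for every $q$, then $n\le m^2$.*

**Proof.** The pair has the $R_0$-property, so $Ax=0$ and $x\ge0$ imply $x=0$. By Gordan's theorem there is $h$ with $h^{\mathrm T}a_i>0$ for every column $a_i$ of $A$. The points $\bar a_i=a_i/(h^{\mathrm T}a_i)$ lie in an affine space of dimension $m-1$ that misses the origin.

The centerpoint theorem [11, Section 1.4] gives a point $c$ of this space such that every closed half-space containing $c$ contains at least $n/m$ of the $\bar a_i$, counted with multiplicity.

Choose $z$ with $F(z)=-c$. By Carathéodory's theorem, applied in an orthant containing $z$, we may assume that its support $J$ has at most $m$ elements.

Suppose that $n>m^2$. Then every closed half-space containing $c$ contains some $\bar a_i$ with $i\notin J$. By separation, $c$ lies in the convex hull of these points. Thus $c=Ax'$ for a nonzero $x'\ge0$ that vanishes on $J$. Since $z$ and $x'$ have disjoint supports,
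$$z+x'\ne0,\qquad F(z+x')=-c+c=0.$$
This contradicts the $R_0$-property. □

## 5. Final remarks

Existence and boundedness under all bounded continuous perturbations are possible for the underdetermined HLCP. They first occur with five equations and six complementary pairs, and they never occur with excess $4$, $5$ or $12$. By (3), the same results hold for underdetermined absolute value equations.

Several questions are not settled here. We do not know whether a robust pair of excess $k$ can exist when $\pi_k^s=0$. The first undecided case is $k=61$, where Theorems 11 and 13 leave only $9\le m\le63$. The least number of equations lies between $5$ and $10$ for excess two, and between $5$ and $15$ for excess three. The largest $n$ possible in Theorem 13 lies between $m+\lfloor m/5\rfloor$ and $m^2$.

Finally, our existence proofs give no efficient algorithm. By Proposition 4, an underdetermined robust pair never has the row $P_0$-property, so the stationary point theorem of [16] does not apply to it. It would be useful to have a smoothing method that converges globally on such pairs.
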